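\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,stmaryrd,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\range}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\car}{car}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\setlist[enumerate]{label=\roman*)}

\title{The cost of rank reduction in modeling with piecewise-linear functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent branching formulations of piecewise-linear functions need a simplicial partition whose conflict hypergraph has small rank, and Dobrovoczki and Kis proposed to lower the rank by splitting edges. We bound the cost of this step. In dimension $d$, rank at most $r\geq2$ can always be reached by splits that multiply the number of simplices by at most $\prod_{j=1}^d(1+j/r)$. On rectangular domains, no splitting strategy improves this worst-case factor by more than $3^d$, and for fixed $r$ even arbitrary refinements may need a factor of $d^{(3/4-o(1))d}$. For $r=2$ (flag refinements) and $d$-dimensional complexes that need not lie in $\R^d$, the best factor over all refinements is exactly $(d+2)!/2^{d+1}$. Finally, for $3\leq d\leq6$, reaching rank two on a rectangular domain can force the number of vertices up from $N$ to order $N^{\lceil d/2\rceil}$, and this is tight.
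\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we ask how much a simplicial partition has to grow before the piecewise-linear (PWL) functions on it can be modeled by independent branching. Let $\TT$ be a simplicial partition of a rectangular domain $\Omega\subset\R^d$, let $S_1,\ldots,S_m$ be the vertex sets of its simplices, and let $V$ be their union. To represent a PWL function on $\TT$ in a mixed-integer linear program (MILP), one formulates the constraint
\begin{equation}\label{eq:disj}
\lambda\in\bigcup_{i=1}^m Q(S_i),\qquad Q(S)=\Bigl\{\lambda\in\R^V_+ :\ \sum_{v\in V}\lambda_v=1,\ \lambda_v=0\text{ for }v\notin S\Bigr\}.
\end{equation}
The subsets of the $S_i$ are called \emph{feasible}. The minimal infeasible subsets of $V$ are the edges of the \emph{conflict hypergraph}, and we refer to their largest size as the \emph{rank} of $\TT$. An $r$-way independent branching scheme for \eqref{eq:disj} exists exactly when the rank is at most $r$ \citep[Theorem 1]{HV19}. The case $r=2$ is the most useful, since then any biclique cover of the conflict graph yields a formulation with $|V|$ continuous variables.

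\citet{DK25} proved that the rank is at most $d+1$, and gave a greedy heuristic that lowers it by splitting edges, which leaves the PWL function unchanged. In their experiments with $d=3$ and $d=4$ the heuristic always reached rank two. The number of simplices grew by a factor below $1.8$ for $d=3$, and by up to about $4.7$ for $d=4$. No guarantee was given. We determine how good a guarantee any such procedure can have, in terms of
\[
U(d,r)=\prod_{j=1}^d\Bigl(1+\frac jr\Bigr)\qquad\text{and}\qquad L(d,r)=\prod_{j=1}^d\Bigl\lceil\frac j{2r}\Bigr\rceil .
\]
Comparing the factors one by one shows that $U(d,r)\leq3^dL(d,r)$ and $L(d,r)\geq d!/(2r)^d$.

We prove four results.
\begin{enumerate}
\item For every $r\geq2$, edge splits can bring the rank to at most $r$ while multiplying the number of simplices by at most $U(d,r)$ (Section~\ref{sec:upper}). This holds for every constraint \eqref{eq:disj} whose sets have $d+1$ elements, whether or not it comes from a partition in $\R^d$.
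\item In this generality, the factor $U(d,2)=(d+2)!/2^{d+1}$ is best possible for $r=2$ and every $d\geq1$, even if arbitrary refinements are allowed in place of splits (Section~\ref{sec:exact}).
\item For $d\geq2r+1$ and $\varepsilon>0$, every rectangular domain in $\R^d$ has a partition of rank at most $r+1$ on which any sequence of splits reaching rank at most $r$ costs a factor of at least $(1-\varepsilon)L(d,r)$. Since $L(d,r)=1$ for $d\leq2r$, the bound in i) is optimal for splitting up to a factor of $3^d$, for all $d$ and all $r\geq2$. For fixed $r$ and $\varepsilon<1$, arbitrary refinements of these partitions cost a factor of at least $d^{(3/4-o(1))d}$ (Section~\ref{sec:box}).
\item Fix $d$ and $r$. For partitions of a rectangular domain with $N$ vertices, the worst-case number of vertices needed to reach rank at most $r$ lies between constant multiples of $N^{\lfloor d/2\rfloor/r}$ and $N^{\lceil d/2\rceil}$. For $r=2$ and $3\leq d\leq6$ the latter order is attained (Section~\ref{sec:variables}). The case $d=3$ is essentially an observation of \citet{Newman23}.
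\end{enumerate}

The rest of this section fixes terminology. We write $\range n=\{1,\ldots,n\}$, and $F+v$ and $F-v$ for adding and removing an element. A \emph{$d$-complex} is a finite set $\TT$ of $d$-simplices in some Euclidean space, any two of which meet in a common, possibly empty, face. Thus $|\TT|$ is the number of $d$-simplices. Simplicial partitions of $\Omega$ are $d$-complexes, and so is $\{Q(S_i)\}_{i=1}^m$ for any system of $(d+1)$-element sets. Feasibility and rank are defined as above. Complexes of rank at most two are also known as \emph{flag} complexes.

A \emph{refinement} of $\TT$ is a $d$-complex $\TT'$ with the same union, each simplex of which lies in a simplex of $\TT$. It induces a triangulation of every face of $\TT$. The \emph{carrier} $\car(w)$ of a point $w$ is the vertex set of the smallest face of $\TT$ containing $w$, and $\car(F)=\bigcup_{w\in F}\car(w)$. The following is immediate from the definitions.

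\begin{observation}\label{obs:basic}
If $F$ is feasible for a refinement $\TT'$ of $\TT$, then $\car(F)$ is feasible for $\TT$ and $|\car(F)|\geq|F|$. If $\TT'$ has rank at most $r$, then a set of its vertices is feasible as soon as all its subsets of size at most $r$ are.
\end{observation}

Let $A$ be a feasible set with $|A|\geq2$, and let $c$ lie in the relative interior of $\conv(A)$. \emph{Starring} $A$ at $c$ replaces the vertex set $S$ of every simplex with $S\supseteq A$ by the sets $S-u+c$, $u\in A$. An \emph{edge split} is the case $|A|=2$. A refinement obtained by a sequence of starrings is called \emph{stellar}.

\section{Review of related literature}

\subsection{MILP formulations}
Independent branching is due to \citet{VN11}, and its connection with conflict hypergraphs and biclique covers to \citet{HV19}. The disaggregated logarithmic model DLog \citep[see][]{VAN10} needs no assumption on the rank. It has $\lceil\log_2m\rceil$ binary variables, but $(d+1)m$ continuous ones. \citet{DK25} retain one continuous variable per vertex. They first split edges (their Algorithm 2), and then exclude any remaining conflicts of size at least three by coloring an auxiliary hypergraph.

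\subsection{Flag refinements}
The barycentric subdivision is a flag refinement with $(d+1)!\,|\TT|$ simplices. \citet[Proposition 3.1]{LN16} showed that its combinatorial type can be produced by edge splits. Our upper bound applies this construction separately to the classes of a random coloring. \citet{Newman23} made the boundary of the cyclic $4$-polytope with $n$ vertices flag by $O(n^2)$ splits, and noted that order $n^2$ splits are necessary. We are not aware of earlier lower bounds on the growth in the number of simplices that are superexponential in $d$.

\subsection{Volume and counting arguments}
Lower bounds for triangulations of cubes are classically proved by comparing volumes. \citet{BS05} handle additional vertices by moving them to corners and applying a Sperner-type argument, and we borrow this idea. Our estimate for the volume of a polytope with few vertices is of the type proved by \citet{CP88}, and we derive it by Maurey's empirical method \citep{Pisier81}. The cylinder intersections of Section~\ref{sec:box} come from communication complexity \citep{BNS92}.

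\section{A splitting procedure with a performance guarantee}\label{sec:upper}

Algorithm~\ref{alg:split} distributes the vertices among $r$ color classes, and subdivides only monochromatic faces. A new vertex $w_X$ is labeled by its carrier $X$.

\begin{algorithm}[ht]
\small
\caption{Rank reduction by coloring and splitting}\label{alg:split}
\textbf{Input:} a $d$-complex $\TT$ with vertex set $V$, an integer $r\geq2$.\\
\textbf{Output:} a refinement of $\TT$ of rank at most $r$.
\begin{algorithmic}[1]
\State $\TT'\gets\TT$;\quad $P_1,\ldots,P_r\gets\emptyset$;\quad $w_{\{v\}}\gets v$ for all $v\in V$
\ForAll{$v\in V$}
\State Choose a color $c\in\range r$ uniformly at random
\ForAll{nonempty $X\subseteq P_c$ with $X+v$ feasible for $\TT$, by non-increasing size}
\State Split the edge $\{w_X,v\}$ of $\TT'$, and call the new vertex $w_{X+v}$
\EndFor
\State $P_c\gets P_c+v$
\EndFor
\State \Return $\TT'$
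\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
The output $\TT'$ of Algorithm~\ref{alg:split} has rank at most $r$, and the expected value of $|\TT'|$ is $U(d,r)\,|\TT|$.
\end{theorem}

\begin{proof}
Let $S$ be the vertex set of a simplex of $\TT$. We claim that between iterations of the outer loop, the simplices of $\TT'$ in $\conv(S)$ are exactly those obtained as follows. For each color $c$ choose a maximal chain of nonempty subsets of $S\cap P_c$, and take the vertices $w_X$ for all $X$ in these chains, together with the uncolored vertices of $S$.

This holds initially. Suppose $v$ receives color $c$. Simplices not containing $v$ do not change. In a simplex containing $v$ whose chain of color $c$ is $X_1\subset\dots\subset X_p$, the edges $\{w_{X_p},v\},\ldots,\{w_{X_1},v\}$ are split, in this order. Each split divides the one piece that still contains $v$. The result is $p+1$ simplices, in which $w_{X_1},\ldots,w_{X_p},v$ are replaced by the vertices with labels
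\[
X_1\subset\dots\subset X_i\subset X_i+v\subset\dots\subset X_p+v\qquad(i=0,\ldots,p;\ X_0=\emptyset).
\]
Every maximal chain in $X_p+v$ arises exactly once in this way, so the claim follows.

Consequently, a set $\{w_X:X\in\mathcal X\}$ is feasible for the output if and only if the members of $\mathcal X$ of each color are nested and $\bigcup\mathcal X$ is feasible for $\TT$. If the first condition fails, it fails for two members. If only the second fails, it already fails for the largest members of the individual colors. Hence the rank is at most $r$.

When the $(j+1)$th vertex of $S$ receives color $c$, the number of simplices in $\conv(S)$ is multiplied by $1+|S\cap P_c|$. Whatever the earlier colors are, this factor has expectation $1+j/r$. Multiplying over $j=0,\ldots,d$ gives $U(d,r)$.
\end{proof}

\begin{remark}
Suppose $j_S$ vertices of $S$ are colored and $\conv(S)$ currently contains $m_S$ simplices. The conditional expectation of the final $|\TT'|$ is then $\sum_S m_S\prod_{j=j_S}^d(1+j/r)$. Choosing each color to minimize this sum gives a deterministic algorithm with $|\TT'|\leq U(d,r)|\TT|$, which runs in polynomial time for fixed $d$.
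\end{remark}

\section{The exact cost of rank two for general set systems}\label{sec:exact}

In this section we show that Theorem~\ref{thm:upper} cannot be improved for $r=2$. For $d=1$ this is Mantel's theorem: the unsplit edges of a complete graph must form a triangle-free graph, so about half of the edges are split. In higher dimensions we apply the same argument around the faces of the refinement. This is made possible by a sparse family of triples that every dense graph has to meet.

\begin{proposition}\label{prop:triples}
For every $\eta\in(0,1)$ and all large $n$, there is a family $H$ of triples of $\range n$ such that each pair lies in at most $\eta n$ members of $H$, and each graph on $\range n$ with at least $(1/4+\eta)n^2$ edges has a triangle belonging to $H$.
\end{proposition}

\begin{proof}
Include each triple independently with probability $\eta/2$. By Chernoff's bound, the first property holds with probability tending to one. A graph with at least $(1/4+\eta)n^2$ edges has at least $\delta n^3$ triangles for some $\delta=\delta(\eta)>0$ \citep{ES83}. So the second property fails with probability at most $2^{n^2}(1-\eta/2)^{\delta n^3}$, which tends to zero.
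\end{proof}

\begin{theorem}\label{thm:exact}
For every $d\geq1$ and $\varepsilon>0$ there is a $d$-complex $\TT$, not necessarily in $\R^d$, such that every refinement $\TT'$ of rank at most two satisfies
\[
|\TT'|\geq(1-\varepsilon)\,\frac{(d+2)!}{2^{d+1}}\,|\TT| .
\]
\end{theorem}

\begin{proof}
Let $\eta<1/d^2$ be small, let $n$ be large, and take $H$ from Proposition~\ref{prop:triples}. Call a subset of $\range n$ \emph{free} if it contains no member of $H$. Let $\TT$ consist of the simplices $Q(S)$ for all free $S$ with $|S|=d+1$, so that $|\TT|\leq n^{d+1}/(d+1)!$. A free set of size at most $d$ has at least $n-d-\binom d2\eta n\geq(1-d^2\eta)n$ free extensions by one element. In particular, the feasible sets are exactly the free sets of size at most $d+1$.

Call a feasible set $F$ of $\TT'$ \emph{full} if $|\car(F)|=|F|$, and let $a_j$ be the number of full sets of size $j$. Then $a_0=1$, $a_1=n$, $a_{d+1}=|\TT'|$, and $a_j>0$ for $j\leq d+1$. Let $G$ be full, and let $v\notin\car(G)$ be such that $\car(G)+v$ is feasible for $\TT$. In the induced triangulation of $\conv(\car(G)+v)$, the set $G$ spans a boundary face of codimension one. Hence there is exactly one vertex $w(G,v)$ for which $G+w(G,v)$ is full with carrier $\car(G)+v$. Note that $v\in\car(w(G,v))$.

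For a full set $F$, let $D(F)$ be the number of $w\in F$ with $F-w$ full. Fix $2\leq j\leq d+1$, and let the sums below run over the full sets of size $j$. Counting the extensions of the full sets of size $j-1$ gives
\begin{equation}\label{eq:first}
\sum_F D(F)\geq(1-d^2\eta)\,n\,a_{j-1}.
\end{equation}

For a full set $G$ of size $j-2$, define a graph $\Gamma_G$ on $\range n$ by joining $v$ and $v'$ when $w(G,v)$ and $w(G,v')$ are defined and form a feasible pair. By Observation~\ref{obs:basic}, a triangle of $\Gamma_G$ yields a feasible triple of $\TT'$, whose carrier is free and contains the triangle. So no triangle of $\Gamma_G$ belongs to $H$, and $\Gamma_G$ has fewer than $(1/4+\eta)n^2$ edges.

Now suppose that $F$, $F-w$ and $F-w'$ are full, where $w\neq w'$. Then some $v\in\car(w)$ is missing from $\car(F-w)$, and some $v'\in\car(w')$ is missing from $\car(F-w')$. Clearly $v\neq v'$. The carrier of $G=F-w-w'$ lies in $\car(F)-v-v'$, so $G$ is full, $w=w(G,v)$ and $w'=w(G,v')$. Thus $G$ and the edge $vv'$ of $\Gamma_G$ determine $F$ and $\{w,w'\}$, and
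\begin{equation}\label{eq:second}
\sum_F\binom{D(F)}2\leq\Bigl(\frac14+\eta\Bigr)n^2a_{j-2}.
\end{equation}

Every integer $D$ satisfies $1\geq D-\binom D2$, because $(D-1)(D-2)\geq0$. Therefore \eqref{eq:first} and \eqref{eq:second} imply
\[
a_j\geq(1-d^2\eta)\,n\,a_{j-1}-\Bigl(\frac14+\eta\Bigr)n^2a_{j-2}.
\]
Put $\rho_1(\eta)=1$ and $\rho_j(\eta)=1-d^2\eta-(1/4+\eta)/\rho_{j-1}(\eta)$. By induction $\rho_j(0)=(j+1)/(2j)$, so $\rho_1,\ldots,\rho_{d+1}$ are continuous and positive near $0$. A second induction gives $a_j/(na_{j-1})\geq\rho_j(\eta)$. For small enough $\eta$ we conclude that
\[
|\TT'|\geq n^{d+1}\prod_{j=1}^{d+1}\rho_j(\eta)\geq(1-\varepsilon)\frac{d+2}{2^{d+1}}\,n^{d+1}\geq(1-\varepsilon)\frac{(d+2)!}{2^{d+1}}\,|\TT|.\qedhere
\]
\end{proof}

\section{Lower bounds on rectangular domains}\label{sec:box}

The proof of Theorem~\ref{thm:exact} needs every face of codimension one to lie in many simplices, whereas in $\R^d$ such a face lies in at most two. In this section we use a different construction to show that factorial growth is still unavoidable. Throughout, let
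\[
k=\lceil d/2\rceil,\qquad L^*(d,r)=\left(\frac{(k/r)^{3/2}}{500\sqrt{\ln(2ek/r)}}\right)^{k}.
\]
For fixed $r$ we have $L^*(d,r)=d^{(3/4-o(1))d}$.

\begin{theorem}\label{thm:box}
Let $r\geq2$, $d\geq2r+1$ and $0<\varepsilon<1$. Every rectangular domain $\Omega\subset\R^d$ has a simplicial partition $\TT$ of rank at most $r+1$ with the following properties.
\begin{enumerate}
\item Every stellar refinement of rank at most $r$ has at least $(1-\varepsilon)L(d,r)\,|\TT|$ simplices.
\item Every refinement of rank at most $r$ has at least $(1-\varepsilon)L^*(d,r)\,|\TT|$ simplices.
\end{enumerate}
\end{theorem}

We build $\TT$ in Section~\ref{sec:construction}. In Section~\ref{sec:narrow} we show that a refinement of small rank must either divide a typical simplex of $\TT$ very finely, or do so in a restricted way. Section~\ref{sec:local} shows that the restricted way is also expensive. The proofs of Propositions~\ref{prop:holes}, \ref{prop:construction} and~\ref{prop:volume} are in Appendix~\ref{app}.

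\subsection{Constructing the partition}\label{sec:construction}

Note that $k\geq r+1$. The letter $I$ will always denote an $(r+1)$-element subset of $\range k$. A \emph{cylinder intersection} in $\range n^I$ is a set $\bigcap_{i\in I}Y_i$, where membership in $Y_i\subseteq\range n^I$ does not depend on coordinate $i$. Given sets $H_I\subseteq\range n^I$, we call $x\in\range k\to\range n$, written $x\in\range n^k$, \emph{intact} if its restriction to $I$ is outside $H_I$ for every $I$. Let $g$ be the number of intact vectors, and let $\alpha=2^{-\binom k{r+1}}$.

\begin{proposition}\label{prop:holes}
For every $\delta>0$ there are $n$ and sets $H_I\subseteq\range n^I$ such that $g\geq\alpha n^k/2$, and each $H_I$ meets every cylinder intersection in $\range n^I$ with at least $\delta n^{r+1}$ elements.
\end{proposition}

We apply this proposition with
\[
B=\bigl\lceil\max\{L(d,r),L^*(d,r)\}\bigr\rceil,\qquad b=(d+1)B,\qquad\eta=\varepsilon\alpha/4,\qquad\delta=\eta\,2^{-k}b^{-(r+1)}.
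\]
Start from any simplicial partition of $\Omega$ of rank at most two, which exists by Theorem~\ref{thm:upper}. Pick a simplex with a facet on the boundary of $\Omega$, and pairwise disjoint edges $E_1,\ldots,E_k$ of it. If $d$ is odd, these edges use all its vertices, and we put $V_0=\emptyset$. If $d$ is even, we choose them in the boundary facet, and $V_0$ consists of the remaining vertex. For an integer $s\geq3$, the partition $\TT$ is obtained in three steps.
\begin{description}
\item[Step 1.] By edge splits, divide each $E_i$ into \emph{coarse segments} $E_{i,1},\ldots,E_{i,n}$.
\item[Step 2.] For each $I$ and each $y\in H_I$, star the set $A_y$ of the $2r+2$ endpoints of the segments $E_{i,y_i}$, $i\in I$.
\item[Step 3.] By edge splits, divide each coarse segment into $s$ \emph{fine segments}.
\end{description}
Starring $A$ destroys only the feasible sets containing $A$. The sets $A_y$ are distinct and have the same size, which exceeds two, so Steps 2 and 3 can be carried out.

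\begin{proposition}\label{prop:construction}
The partition $\TT$ has the following properties.
\begin{enumerate}
\item Its rank is at most $r+1$.
\item If $y\in H_I$, and $v_i$ is a vertex in the relative interior of $E_{i,y_i}$ for each $i\in I$, then $\{v_i:i\in I\}$ is infeasible.
\item If $x$ is intact and $f_i\subset E_{i,x_i}$ are fine segments, then $\conv(f_1\cup\dots\cup f_k\cup V_0)\in\TT$. Moreover, $|\TT|=gs^k+O(s^{k-1})$ as $s\to\infty$.
\end{enumerate}
\end{proposition}

We call the simplices in iii) \emph{cells}.

\subsection{Most cells are narrow or finely divided}\label{sec:narrow}

Let $\TT'$ be a refinement of $\TT$ of rank at most $r$. Consider a cell $C$ with fine segments $f_1,\ldots,f_k$. For a set $F$ of vertices of $\TT'$ in $C$, let $\beta(F)$ be the set of those $i\in\range k$ for which $\car(F)$ contains an endpoint of $f_i$. Writing $\beta(w)=\beta(\{w\})$, we have $\beta(F)=\bigcup_{w\in F}\beta(w)$.

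\begin{definition}
The cell $C$ is \emph{narrow} if every feasible set $F\subset C$ of $\TT'$ has a subset $R$ with $|R|\leq r$ and $\beta(R)=\beta(F)$. It is \emph{bad} if it is not narrow and contains fewer than $B$ simplices of $\TT'$.
\end{definition}

A fine segment is \emph{inner} if it lies in the relative interior of its coarse segment. A \emph{selection} picks an inner fine segment $f_{i,t}\subset E_{i,t}$ for all $i$ and $t$. It assigns to each intact $x$ the cell $C(x)$ with fine segments $f_{i,x_i}$.

\begin{proposition}\label{prop:narrow}
For every selection, $C(x)$ is bad for at most $\eta n^k$ intact vectors $x$.
\end{proposition}

\begin{proof}
Suppose not. A cell that is not narrow contains a feasible set $F$ such that a minimal $R\subseteq F$ with $\beta(R)=\beta(F)$ has at least $r+1$ elements. By minimality, each $w\in R$ has an index in $\beta(w)\setminus\beta(R-w)$. Keeping $r+1$ of these vertices, we get a set $I$ and a feasible set $\{w_i:i\in I\}$ in the cell with
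\begin{equation}\label{eq:private}
\beta(w_i)\cap I=\{i\}\qquad(i\in I).
\end{equation}
By the pigeonhole principle, at least $\eta2^{-k}n^{r+1}$ of the vectors $x$ with bad cells share the same $I$ and the same coordinates $x_j$, $j\notin I$. Fix these data. Let $Y\subseteq\range n^I$ be the set of restrictions of these vectors to $I$, and for $y\in Y$ write $w_i(y)$ for the vertices in \eqref{eq:private}. Let $V_1$ consist of $V_0$ and the endpoints of the segments $f_{j,x_j}$, $j\notin I$.

Consider a pair $(i,t)$ with $i\in I$ and $t=y_i$ for some $y\in Y$. Let $W_{i,t}$ be the set of vertices of $\TT'$ whose carrier consists of one or both endpoints of $f_{i,t}$ and a subset of $V_1$. By \eqref{eq:private}, $w_i(y)\in W_{i,t}$ for every $y\in Y$ with $y_i=t$. Since $W_{i,t}$ lies in a bad cell, $|W_{i,t}|\leq b$. Sets $W_{i,t}$ with different $i$ are disjoint.

Choose $u_{i,t}\in W_{i,t}$ uniformly and independently. For each $y\in Y$, the probability that $u_{i,y_i}=w_i(y)$ for all $i\in I$ is at least $b^{-(r+1)}$. Hence we can fix the choice so that $\{u_{i,y_i}:i\in I\}$ is feasible for all $y$ in a set $Y'\subseteq Y$ of size at least $\delta n^{r+1}$.

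Let $Y_i$ be the set of vectors in $\range n^I$ that agree with some member of $Y'$ outside coordinate $i$. The cylinder intersection $\bigcap_{i\in I}Y_i$ contains $Y'$, so it contains some $y\in H_I$. For this $y$, all the vertices $u_{i,y_i}$ are defined, and any $r$ of them form a feasible set. By Observation~\ref{obs:basic}, all $r+1$ of them form a feasible set of $\TT'$, and its carrier is feasible for $\TT$. But this carrier contains an endpoint of each inner segment $f_{i,y_i}$, $i\in I$, which contradicts Proposition~\ref{prop:construction}~ii).
\end{proof}

\subsection{The number of simplices in a narrow cell}\label{sec:local}

For stellar refinements we use a conserved quantity. It is the relative volume in the usual unimodular realization of a stellar subdivision, but no geometry is needed to verify that it is conserved.

\begin{proposition}\label{prop:stellar}
If $\TT'$ is stellar, then every narrow cell contains at least $L(d,r)$ simplices of $\TT'$.
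\end{proposition}

\begin{proof}
Put $h(v)=1$ for the vertices of $\TT$. When a set $A$ is starred at $c$ on the way from $\TT$ to $\TT'$, put $h(c)=\sum_{u\in A}h(u)$. Since $\car(c)=\car(A)$, induction gives $h(w)\geq|\car(w)|$ for every vertex $w$. Give a simplex with vertex set $S$ the mass $\prod_{w\in S}1/h(w)$. When $A\subseteq S$ is starred, the piece $S-u+c$ has $h(u)/h(c)$ times the mass of $S$, and these fractions sum to one. So the simplices of $\TT'$ in any cell have total mass one.

Take a simplex of $\TT'$ in a narrow cell, and order its vertices so that $h(w_0)\leq\dots\leq h(w_d)$. For $j\in\range d$, the carrier of $F=\{w_0,\ldots,w_j\}$ has at least $j+1$ elements, at most one of which is in $V_0$. Thus $|\beta(F)|\geq j/2$. As the cell is narrow, some $w_i$ with $i\leq j$ has $|\beta(w_i)|\geq\lceil j/(2r)\rceil$. Therefore
\[
h(w_j)\geq h(w_i)\geq|\car(w_i)|\geq\lceil j/(2r)\rceil .
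\]
So every simplex in the cell has mass at most $1/L(d,r)$.
\end{proof}

For arbitrary refinements, a volume comparison takes the place of the masses.

\begin{proposition}\label{prop:volume}
Every narrow cell contains at least $L^*(d,r)$ simplices of $\TT'$.
\end{proposition}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
Let $\Lambda=L(d,r)$ in case i) and $\Lambda=L^*(d,r)$ in case ii). By Propositions~\ref{prop:stellar} and~\ref{prop:volume} and the choice of $B$, a cell that is not bad contains at least $\Lambda$ simplices of $\TT'$. We have $\eta n^k\leq\varepsilon g/2$. So by Proposition~\ref{prop:narrow}, the cells $C(x)$ of any selection together contain at least $(1-\varepsilon/2)g\Lambda$ simplices. A uniformly random selection uses any given cell with probability at most $(s-2)^{-k}$. Taking expectations,
\[
|\TT'|\geq(1-\varepsilon/2)\,g\Lambda\,(s-2)^k .
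\]
By Proposition~\ref{prop:construction}~iii), this is at least $(1-\varepsilon)\Lambda|\TT|$ once $s$ is large, and the threshold for $s$ does not depend on $\TT'$. The rank of $\TT$ is bounded in Proposition~\ref{prop:construction}~i).
\end{proof}

\section{The number of variables}\label{sec:variables}

The pairwise formulation on a refinement $\TT'$ of rank two has one binary variable per biclique and one continuous variable per vertex. The simplices of $\TT'$ correspond to the maximal independent sets of its conflict graph, so every biclique cover has at least $\log_2|\TT'|$ members \citep[Theorem 1]{LH23}. Theorem~\ref{thm:box} with $\varepsilon=1/2$ and the bound $L(d,2)\geq(d/4e)^d$ give the following.

\begin{corollary}
For $d\geq5$, every rectangular domain in $\R^d$ has a simplicial partition $\TT$ such that, after any sequence of edge splits reaching rank two, every biclique cover of the conflict graph has at least $\log_2|\TT|+d\log_2\frac d{4e}-1$ members.
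\end{corollary}

For comparison, DLog on $\TT$ has $\lceil\log_2|\TT|\rceil$ binary variables. The effect on the continuous variables is larger, and it is visible in low dimensions. Let $\nu_{d,r}(N)$ be the least $\nu$ such that every simplicial partition of $\Omega$ with at most $N$ vertices has a refinement of rank at most $r$ with at most $\nu$ vertices.

We use two known facts for fixed $d$. A triangulation of a $d$-polytope that has $N$ vertices has $O(N^{\lceil d/2\rceil})$ simplices, by the upper bound theorem. The cyclic $d$-polytope with $n$ vertices has at least $2^{c_dn^{\lfloor d/2\rfloor}}$ triangulations without additional vertices, for some $c_d>0$ and all large $n$, by the construction of \citet{Kalai88}. Both can be found in \citet[Sections 2.6 and 6.1]{DRS10}.

\begin{theorem}\label{thm:vertices}
For fixed $d\geq3$ and $r\geq2$ there are $c,c'>0$ such that, for all large $N$,
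\[
c\,N^{\lfloor d/2\rfloor/r}\leq\nu_{d,r}(N)\leq c'N^{\lceil d/2\rceil}.
\]
For $3\leq d\leq6$ we have $\nu_{d,2}(N)=\Theta(N^{\lceil d/2\rceil})$.
\end{theorem}

\begin{proof}
The upper bound follows from the first fact and Theorem~\ref{thm:upper}. For the lower bounds, note that a triangulation of a $d$-polytope in the interior of $\Omega$ extends to $\Omega$: add the $2^d$ corners one at a time, and join each to the boundary facets visible from it. This does not change which sets of old vertices are feasible.

By the second fact, at least $2^{c_d(N-2^d)^{\lfloor d/2\rfloor}}$ partitions of $\Omega$ have the same set of $N$ vertices. For each such $\TT$, take a refinement $\TT'$ of rank at most $r$ with at most $\nu=\nu_{d,r}(N)$ vertices. Number its vertices, and record the carrier of each and which sets of at most $r$ of them are feasible. Since $\nu\geq N$, this takes $O(\nu\log N+\nu^r)=O(\nu^r)$ bits. By Observation~\ref{obs:basic}, the record determines all feasible sets of $\TT'$. It therefore determines $\TT$, whose simplices are spanned by the carriers of the feasible sets of size $d+1$. So $\nu^r$ is at least a constant times $N^{\lfloor d/2\rfloor}$.

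Now let $r=2$ and $k=\lceil d/2\rceil\in\{2,3\}$. Take points $p_1,\ldots,p_{2n}$ in order on the moment curve in $\R^{2k-1}$. By Gale's evenness condition, the unions of $k$ disjoint pairs $\{p_i,p_{i+1}\}$ correspond to the lower facets of the cyclic $2k$-polytope, so they triangulate the convex hull of these points. If $d=2k$, take a pyramid over this triangulation. Scale it into $\Omega$ and extend it to a partition $\TT$ with $2n+O(1)$ vertices. In $X=\{p_2,p_4,\ldots,p_{2n}\}$, any $k$ points are feasible and no $k+1$ are. Let $\TT'$ be a refinement of rank at most two.

If $k=2$, the pairs of $X$ that are feasible for $\TT'$ form a triangle-free graph. By Mantel's theorem, at least $\binom n2-n^2/4$ edges of $\TT$ have a vertex of $\TT'$ in their relative interior.

If $k=3$, call the corner $v$ of a triangle $uvu'$ with vertices in $X$ \emph{uncut} if it lies in only one triangle of the induced triangulation. Let $w(v,u)$ be the vertex of $\TT'$ next to $v$ on the edge $vu$. At an uncut corner, $\{w(v,u),w(v,u')\}$ is feasible. For fixed $v$, the pairs $uu'$ giving uncut corners form a triangle-free graph. Otherwise $v,w(v,u),w(v,u'),w(v,u'')$ would be pairwise feasible, hence feasible, with four points of $X$ in their carrier. So there are at most $n^3/4$ uncut corners in total.

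A triangle with no vertex of $\TT'$ in its relative interior has at least two uncut corners. This is clear if it is not subdivided. Otherwise the dual graph of its triangulation is a tree with at least two leaves. Each leaf has two sides on the boundary, and these meet in an uncut corner. Hence at least $\binom n3-n^3/8=(1/24-o(1))n^3$ triangles of $\TT$ have a vertex of $\TT'$ in their relative interior.
\end{proof}

Thus for $3\leq d\leq6$ there are partitions on which any reduction to rank two leaves the pairwise formulation with as many continuous variables as DLog, up to a constant factor.

\section{Conclusions}

We determined the worst-case cost of rank reduction by edge splitting on rectangular domains up to a factor of $3^d$, and the exact cost of reaching rank two for general set systems. No rule for choosing the edges avoids factorial growth in $d$, and the number of vertices can grow polynomially already for $d=3$. This is a reason to treat higher-rank conflicts directly, as the coloring constraints of \citet{DK25} do.

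Our lower bounds concern refinements, and say nothing about remeshing that changes the PWL function. The partitions of Theorem~\ref{thm:box} are very large, and the bound $L^*(d,r)$ is informative only when $d$ is much larger than $r$. Two gaps remain. For arbitrary refinements in $\R^d$ and fixed $r$, the worst-case factor lies between $d^{(3/4-o(1))d}$ and $d^{(1+o(1))d}$. For $d\geq7$, we do not know the order of $\nu_{d,2}(N)$.

\appendix
\section{Supplementary materials for Section~\ref{sec:box}}\label{app}

\subsection{Proof of Proposition~\ref{prop:holes}}

\begin{proof}
For every $I$, put each element of $\range n^I$ into $H_I$ with probability $1/2$, all choices being independent. Then $g$ has expectation $\alpha n^k$. As $g\leq n^k$, we have $g\geq\alpha n^k/2$ with probability at least $\alpha/2$. For each $I$ there are at most $2^{(r+1)n^r}$ cylinder intersections. So the second requirement fails with probability at most $2^k\,2^{(r+1)n^r}\,2^{-\delta n^{r+1}}$, which is less than $\alpha/2$ for large $n$.
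\end{proof}

\subsection{Proof of Proposition~\ref{prop:construction}}

We need to know how starring changes the conflict hypergraph. For edge splits, see also \citet[Lemma 7]{Newman23} and \citet[Proposition 2]{DK25}.

\begin{proposition}\label{prop:star}
After starring $A$ at $c$, every minimal infeasible set is either $A$, or a previous minimal infeasible set, or $(M\setminus A)+c$ for a previous minimal infeasible set $M$ that meets $A$.
\end{proposition}

\begin{proof}
Let $F$ be a set of old vertices. After the starring, $F$ is feasible if and only if $A\not\subseteq F$ and $F$ was feasible. Similarly, $F+c$ is feasible if and only if $A\not\subseteq F$ and $F\cup A$ was feasible. The first statement settles the minimal infeasible sets avoiding $c$. Let $F+c$ be minimal infeasible. Then $F$ is feasible, so $F\cup A$ was infeasible, and it contains a previous minimal infeasible set $M$. This set meets $A$, since $F$ was feasible. The subset $(M\setminus A)+c$ of $F+c$ is infeasible, so the two sets are equal.
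\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:construction}]
i) Let the \emph{weight} of a vertex set be the number of segments $E_i$ that it meets, plus the number of its points that lie on no $E_i$. We show that during Steps 2 and 3, every minimal infeasible set $M$ with $|M|\geq3$ satisfies
\begin{quote}
$(*)$ $M$ has weight at most $r+1$, and any two points of $M$ on the same $E_i$ are the endpoints of a coarse segment.
\end{quote}
By Proposition~\ref{prop:star}, there is no such $M$ after Step 1. The sets $A_y$ satisfy $(*)$. It remains to consider a new minimal infeasible set $M'=(M\setminus A)+c$ with $|M'|\geq3$, where $A$ is starred in Step 2 or 3. Here $|M|\geq|M'|$, so $M$ satisfies $(*)$.

The sets $M$ and $A$ share a point of some $E_i$, and $A$ has two points on this $E_i$. For $v\in M\setminus A$ the pair $\{v,c\}$ is feasible, so $A+v$ was feasible. Three collinear points are never feasible, so $v\notin E_i$. Thus $M\setminus A$ misses $E_i$, and the weight of $M'$ is at most that of $M$. In Step 2 the point $c$ lies on none of $E_1,\ldots,E_k$, and in Step 3 it is the only point of $M'$ on $E_i$. Hence $M'$ satisfies $(*)$.

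After Step 3, the endpoints of a coarse segment form an infeasible pair. So a minimal infeasible set of size at least three has at most one point on each $E_i$. Its size equals its weight, which is at most $r+1$.

ii) Let $\TT_2$ be the partition after Step 2. A simplex of $\TT$ containing all the $v_i$ would lie in a simplex of $\TT_2$. The coarse segments are edges of $\TT_2$, so the latter simplex would contain every $E_{i,y_i}$, $i\in I$. This is impossible, as $A_y$ is infeasible for $\TT_2$.

iii) After Step 1, $\conv(E_{1,x_1}\cup\dots\cup E_{k,x_k}\cup V_0)$ is a simplex for every $x\in\range n^k$. If $x$ is intact, it is untouched by Step 2, and Step 3 divides it into the $s^k$ cells. In general, a simplex of $\TT_2$ contains at most one coarse segment of each $E_i$, and if it contains $j$ coarse segments, then Step 3 divides it into $s^j$ pieces. If $j=k$, these segments are indexed by an intact vector, because all $A_y$ are infeasible for $\TT_2$. They also determine the simplex: they span it when $d$ is odd, and span a facet on the boundary of $\Omega$ when $d$ is even. So exactly $g$ simplices of $\TT_2$ have $j=k$. Since $\TT_2$ does not depend on $s$, the count follows.
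\end{proof}

\subsection{Proof of Proposition~\ref{prop:volume}}

\begin{proposition}\label{prop:maurey}
Let $\kappa>0$, and let $Z$ be the convex hull of $M\leq\min\{4^k,e^\kappa\}$ points of $\{0,1\}^k$. Then $\vol(Z)\leq(22.5\sqrt{\kappa/k})^k$.
\end{proposition}

\begin{proof}
Let $t=\lceil k/\kappa\rceil$. Any $z\in Z$ is the mean of a distribution on the $M$ points. Each coordinate has variance at most $1/4$, so the average of $t$ independent samples has expected squared distance at most $k/(4t)$ from $z$. Hence $Z$ is covered by $M^t\leq Me^k\leq(4e)^k$ balls of radius $\sqrt{k/(4t)}$. A ball of radius $\varrho$ in $\R^k$ has volume at most $(2\pi e\varrho^2/k)^{k/2}$. Therefore $\vol(Z)\leq(4e)^k\bigl(\pi e\kappa/(2k)\bigr)^{k/2}$, and $4e\sqrt{\pi e/2}<22.5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:volume}]
Let the fine segments of the cell be $f_i=[p_i,q_i]$. Identify $C_0=\conv(f_1\cup\dots\cup f_k)$ with the standard simplex in $\R^{2k}$, so that the $p_i$ and $q_i$ are the unit vectors. Let $\TT_0$ be the triangulation of $C_0$ induced by $\TT'$. Since $C_0$ is the cell or a facet of it, it suffices to prove $|\TT_0|\geq L^*(d,r)$. We first construct a surjective map, and then bound the volume that one simplex of $\TT_0$ can cover.

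\emph{The map.} For each nonempty feasible set $F$ of $\TT_0$, fix $R(F)\subseteq F$ with $|R(F)|\leq r$ and $\beta(R(F))=\beta(F)$. For a vertex set $R$, let $\zeta(R)\in\{0,1\}^k$ be the indicator vector of $\{i:q_i\in\car(R)\}$. Put
\[
\Phi(F)=\sum_{i\in\beta(F)}\Bigl(\zeta_i(R(F))\,q_i+\bigl(1-\zeta_i(R(F))\bigr)p_i\Bigr).
\]
This is a nonzero, nonnegative vector supported on $\car(F)$. Send the barycenter of $F$ to $\Phi(F)$, extend affinely over the barycentric subdivision of $\TT_0$, and normalize the coordinate sum to one. We obtain a continuous map $C_0\to C_0$ that takes every face of $C_0$ into itself. Such a map is surjective, by a standard consequence of Brouwer's theorem. So every vector of $\R^{2k}_+$ has the form $\sum_{j=1}^{2k}\mu_j\Phi(F_j)$, where $\mu_j\geq0$, $F_1\subset\dots\subset F_{2k}$ are feasible, and $|F_j|=j$.

Write vectors of $\R^{2k}$ as $\sum_i\bigl((y_i-z_i)p_i+z_iq_i\bigr)$. In the coordinates $(y,z)$ this representation reads
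\begin{equation}\label{eq:rep}
y=\sum_j\mu_j\mathbf 1_{\beta(F_j)},\qquad z=\sum_j\mu_j\,\zeta(R(F_j)).
\end{equation}
We apply it to the set $P=\{(y,z):0\leq z_i\leq y_i\leq1\text{ for all }i\}$, which has volume $2^{-k}$.

\emph{The part of $P$ covered by one simplex.} Outside a null set, a point of $P$ satisfies $y_{\sigma(1)}>\dots>y_{\sigma(k)}>0$ for a permutation $\sigma$. Represent it as in \eqref{eq:rep}, and put $S=F_{2k}$ and $F_0=\emptyset$. Let $j_\ell$ be the first $j$ with $\sigma(\ell)\in\beta(F_j)$. Then $y_{\sigma(\ell)}=\sum_{j\geq j_\ell}\mu_j$, so $j_1<\dots<j_k$. Also $j_1=1$, because $\beta(F_1)\neq\emptyset$. Hence $\sum_j\mu_j=y_{\sigma(1)}\leq1$. As $\zeta(\emptyset)=0$, it follows that
\[
z\in Z_S:=\conv\{\zeta(R):R\subseteq S,\ |R|\leq r\}.
\]
Furthermore, the vertex $u_\ell\in F_{j_\ell}\setminus F_{j_\ell-1}$ satisfies
\begin{equation}\label{eq:triangular}
\sigma(\ell)\in\beta(u_\ell)\subseteq\{\sigma(1),\ldots,\sigma(\ell)\}\qquad(\ell\in\range k).
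\end{equation}

For a given $S$, at most $(4r)^k$ permutations $\sigma$ admit vertices $u_1,\ldots,u_k\in S$ with \eqref{eq:triangular}. Indeed, there are at most $4^k$ choices for the set $\{u_1,\ldots,u_k\}$. Once $F=\{u_1,\ldots,u_\ell\}$ is known, $u_\ell$ must belong to $R(F)$, since it is the only $u\in F$ with $\sigma(\ell)\in\beta(u)$. So there are at most $r$ choices for each of $u_k,u_{k-1},\ldots,u_1$ in turn, and this sequence determines $\sigma$.

\emph{Comparing volumes.} The vectors $y\in[0,1]^k$ ordered by a given $\sigma$ form a set of volume $1/k!$. The polytope $Z_S$ is spanned by at most $\sum_{j\leq r}\binom{2k}j\leq\min\{4^k,(2ek/r)^r\}$ points, so Proposition~\ref{prop:maurey} applies with $\kappa=r\ln(2ek/r)$. Summing over the simplices of $\TT_0$ yields
\[
2^{-k}\leq|\TT_0|\cdot\frac{(4r)^k}{k!}\cdot\Bigl(22.5\sqrt{\kappa/k}\Bigr)^k .
\]
Since $k!\geq(k/e)^k$ and $8\cdot22.5\,e<500$, we get $|\TT_0|\geq L^*(d,r)$.
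\end{proof}

\end{document}
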